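\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\cD{\mathcal{D}}
\def\cB{\mathcal{B}}

\title{A square-root law for the convergence time\\ of distributed reactive power feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider microgenerators that minimize distribution losses, subject to voltage and reactive power limits, by repeatedly actuating the grid, measuring their voltages, and talking to their neighbors. We determine, up to logarithmic factors, how many such rounds the best possible controller needs in the linearized model. On every radial topology of depth $D$, at fixed accuracy and for worst-case parameters, the answer is $\sqrt D$. On arbitrary grids, $\kappa^{1/4}/\eps$ rounds suffice, where $\kappa$ is the condition number of the voltage sensitivity and $\eps$ is the accuracy, and neither exponent can be lowered. On a uniform feeder with $m$ microgenerators, solving the problem to high accuracy takes $\sqrt m$ rounds, whereas communication alone or feedback alone needs $m$. The lower bounds hold for all controllers, including randomized ones with unlimited computation and message length.
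\end{abstract}

\section{Introduction}

The inverters of the microgenerators connected to a distribution grid can regulate voltages and reduce losses by injecting reactive power. Choosing these injections is an \emph{optimal reactive power flow} (ORPF) problem whose main data, the loads, are not monitored. Bolognani, Carli, Cavraro, and Zampieri \cite{BCCZ} showed that it can be solved by feedback. At every iteration the microgenerators actuate the \emph{physical layer}, measure their voltages, and exchange data with their neighbors in a \emph{cyber layer}.

This architecture has since been widely studied. A large class of purely local laws can fail to reach feasible voltages \cite{need}. Neighbor-to-neighbor laws have been designed that respect the inverter limits at all times \cite{QuLi}, tolerate delays \cite{MQL}, exchange few bits \cite{bits}, or use acceleration \cite{Tang}. The effect of the communication radius on static control policies has been evaluated numerically in \cite{Kazi}.

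These laws are useful only if they settle before the loads change, so their scalability depends on the number of iterations they take. The step size conditions in \cite{BCCZ,MQL} deteriorate as the feeder grows, and the simulations in \cite{Ortmann}, which count actuation and communication steps separately, show a loss of performance with size. It has not been known whether this is a defect of the algorithms or a limit of the architecture. To our knowledge, there is no lower bound for general feedback controllers, nor any guarantee for the constrained problem that is sublinear in the length of the feeder.

The usual lower bounds of distributed optimization \cite{Scaman} rest on the time that messages need to cross the network. They do not apply here, because an injection is felt along the whole feeder at once, and can even carry data \cite{powertalk}. The closest precedent is the square-root law of Afek, Landau, Schieber, and Yung \cite{Afek} for computing global functions in a network equipped with one shared channel; see also \cite{hybrid}. Their lower bound does not apply either. The grid delivers a different analog reading to every agent in every round, and it computes a global sum in a constant number of rounds.

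In this paper we determine the convergence time of the architecture. Omitting logarithmic factors, we prove the following for $m$ microgenerators and accuracy $\eps$.
\begin{itemize}
\item On a radial grid of depth $D$, $\min\{\sqrt D/\eps,\sqrt m\}$ rounds suffice. The problem can thus be solved long before a message could cross the feeder.
\item On any grid, $\kappa^{1/4}/\eps$ rounds suffice, where $\kappa$ is the condition number of the sensitivity of the voltages to the injections, measured in units of the ratings.
\item On \emph{every} radial topology there are impedances and ratings for which every controller needs $\sqrt D$ rounds merely to reach feasible voltages. The factors $\kappa^{1/4}$ and $1/\eps$ in the previous bound are also necessary.
\end{itemize}

Two observations lead to these results. First, if the decision variables are the offsets of droop curves, then the problem is well scaled in the maximum norm on every grid. Second, once two scalar signals are fixed, the physical layer of a feeder carries no information faster than the cyber layer does. For the upper bounds we combine these structural facts with known tools: Chebyshev iteration, Sherman's regularizer for maximum-norm problems \cite{Sherman}, the partition into small clusters used in \cite{Afek}, and the center of gravity method with one announced constraint per step, as in \cite{VWW}.

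Sections~\ref{sec:model} and \ref{sec:orpf} describe the model and the problem. Two algorithms are derived in Sections~\ref{sec:droop} and \ref{sec:high}. The upper and lower bounds are stated in Section~\ref{sec:time} and discussed in Section~\ref{sec:concl}. The longer proofs are in the appendices.

\section{Mathematical preliminaries and notation}

We denote by $\1$ the vector of all ones and by $\1_h$ the $h$-th coordinate vector. Inequalities, absolute values, squares, and quotients of vectors are entrywise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $[x]_+=\max\{x,0\}$. The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

We use two classical facts. A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. If a half-space does not contain the centroid of a convex body in its interior, then it contains at most a fraction $1-1/e$ of the volume of the body \cite{Grunbaum}.

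\section{Cyber-physical model}
\label{sec:model}

\subsection{Physical layer}

The grid is a connected graph with $n$ buses. Bus $0$ is the point of common coupling (PCC), and $m$ other buses host microgenerators. We adopt the linearized model of \cite{BCCZ}, in which all lines have the same impedance angle $\theta\in(0,\pi/2)$. Give each line $e$ the weight $1/|z_e|$, and let $X$ be the inverse of the Laplacian with row and column $0$ deleted. With the phase of the PCC as a reference, the complex power injections $s$ determine the voltages through
$$
u=U_N\1+\frac{e^{j\theta}}{U_N}X\bar s,\qquad |u|^2=U_N^2\1+2\Re(e^{j\theta}X\bar s),
$$
to first order, and the losses are proportional to $s^TX\bar s$.

We shift the reactive injection $q_h$ of microgenerator $h$ so that its range is $[-r_h,r_h]$, and call $r_h>0$ its \emph{rating}. We shift and scale the squared voltage magnitudes so that the admissible band is $[-1,1]$, and absorb the constants into the impedances. At the microgenerators, the model becomes
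\begin{equation}
v=Mq+d,\qquad y=Mq+b.
\label{eq:model}
\end{equation}
Here $M$ is the microgenerator block of $X$, $v$ is the normalized voltage, and $y$ is the gradient of
$$
J(q)=\tfrac12q^TMq+b^Tq,
$$
which equals the losses up to a positive factor and a constant. Measuring the phasor $u_h$ amounts to measuring $(v_h,y_h)$.

The \emph{load} $(d,b)$ is constant and unknown. It can be any pair with $\|d\|_\infty,\|b\|_\infty\le B$, where $B\ge2$ is known. All such pairs occur if the microgenerator buses also host unmonitored injections.

The grid is \emph{radial} if it is a tree, which we root at the PCC. In that case $M_{hh'}$ is the impedance of the common part of the paths from the PCC to $h$ and to $h'$. The \emph{depth} of a bus is the number of microgenerators on its path to the PCC, itself included, and $D$ is the largest depth. We denote by $\cD_s$ the set of microgenerators strictly below bus $s$. On any grid, $\cD_0$ is the set of all microgenerators.

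\subsection{Cyber layer}

The \emph{agents} are the microgenerators and the PCC. Two agents are \emph{neighbors} if some path joins them without meeting another agent. The matrix $G=M^{-1}$ is the Laplacian of a weighted graph whose edges are the pairs of neighbors, with row and column $0$ deleted \cite{BCCZ,Kron}. In particular, its off-diagonal entries are nonpositive and $G\1\ge0$.

\begin{definition}[Controller]
In each round $t=0,1,\ldots$, three things happen in order.
\begin{enumerate}
\item Each microgenerator applies $q_h(t)\in[-r_h,r_h]$.
\item It reads $v_h(t)$ and $y_h(t)$, each with an arbitrary error of magnitude at most $\delta\in(0,1]$.
\item Each agent sends a message to each of its neighbors.
\end{enumerate}
A controller is any rule by which each agent chooses its injections and messages from its own past readings and received messages. The rule may depend on all the grid parameters and on shared random bits. Computation, memory, and message length are unrestricted.
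\end{definition}

We require $\delta>0$ because a single exact reading could encode an unlimited amount of data.

\section{Optimal reactive power flow problem}
\label{sec:orpf}

For $\eps\in[0,1)$, let
\begin{equation}
J_\eps=\min\{J(q):|q|\le(1-\eps)r,\ |v|\le(1-\eps)\1\}.
\label{eq:orpf}
\end{equation}
The ORPF problem is the case $\eps=0$, and we call its admissible points \emph{feasible}. Since $J(q)=q^T(\frac12(v-d)+b)$,
\begin{equation}
|J(q)|\le2B\|r\|_1\quad\text{for every feasible }q.
\label{eq:range}
\end{equation}

\begin{definition}[Convergence time]
Let $\eps\in(0,1)$. A load is \emph{$\eps$-feasible} if the set in \eqref{eq:orpf} is nonempty. An \emph{$\eps$-solution} is a feasible $q$ with
$$
J(q)\le J_\eps+\eps B\|r\|_1.
$$
The convergence time $T^*$ is the least $T$ for which some controller makes $q(T)$ an $\eps$-solution with probability at least $2/3$, for every $\eps$-feasible load and all admissible measurement errors.
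\end{definition}

An $\eps$-solution satisfies the original limits exactly at every microgenerator. If the load is $\eps_0$-feasible and $\eps\le\eps_0$, convexity and \eqref{eq:range} give $J_\eps\le J_0+4B\|r\|_1\eps/\eps_0$. Hence $\eps$-solutions approach the ORPF optimum as $\eps\to0$.

The logarithmic factors in our bounds involve
$$
K=\max\{n,B,\eps^{-1},\|M\|_\infty,\|G\|_\infty,\max_hr_h,\max_hr_h^{-1}\}.
$$
For the upper bounds only, we need meters with $O(\log K)$ bits.

\begin{assumption}
\label{ass:meter}
$\delta\le K^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.
\end{assumption}

A quantity is \emph{moderate} if its magnitude is $K^{O(1)}$. We say that the agents \emph{compute} a quantity if, for moderate inputs and any prescribed constant $c$, they obtain it within $K^{-c}$, provided that $c_0$ and the constants in the round count are large enough. Only finitely many values of $c$ will be needed. Unless stated otherwise, entry $h$ of a vector is stored at microgenerator $h$. For example, the agents compute $d$ and $b$ by applying $q=0$.

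\section{An algorithm based on droop coordinates}
\label{sec:droop}

We begin with the operations that the two layers perform in constant time.

\begin{lemma}
\label{lem:prim}
Each of the following takes $O(1)$ rounds.
\begin{enumerate}
\item Computing $Ga$ and $Ma$ for a vector $a$.
\item Computing, at every agent, the sum of numbers held by the agents.
\item On a radial grid, simultaneously for all agents $s$ of a given depth, computing $\sum_{h\in\cD_s}a_h$ at $s$, and delivering a number $c_s$ from $s$ to all of $\cD_s$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The product $Ga$ needs one exchange. For $Ma$, apply $q=a/K^c$, with $c$ a constant large enough to respect the ratings, and multiply the reading of $v-d$ by $K^c$.

Let $e^s$ be the indicator vector of $\cD_s$. The only agent outside $\cD_s$ with a neighbor in $\cD_s$ is $s$. Hence $Ge^s$ is supported on $s$ and its neighbors. Agent $s$ can therefore evaluate $(Ge^s)^TMa=\sum_{h\in\cD_s}a_h$. Also, after one exchange the agents hold $\sum_sc_sGe^s$, and multiplication by $M$ gives $\sum_sc_se^s$. The sets $\cD_s$ at a given depth are disjoint, which proves 3). For $s=0$ the argument is valid on any grid and gives 2).
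\end{IEEEproof}

In the variables $q$, the voltage constraints are badly scaled when $M$ is large. In the variables $v$, the same holds for the power constraints when $G$ is large. Let $R=\diag(r)$. We use instead
$$
z=R^{-1}q+v,
$$
the offsets of the droop curves $q_h=r_h(z_h-v_h)$. Every feasible point has $z\in Z=[-2,2]^m$. Solving \eqref{eq:model} gives
\begin{equation}
q(z)=R(I-P)(z-d),\qquad v(z)=P(z-d)+d,
\label{eq:droop}
\end{equation}
where
$$
P=(G+R)^{-1}R=(I+R^{-1}G)^{-1}=I-(I+MR)^{-1}.
$$

\begin{lemma}
\label{lem:P}
On every grid, $P\ge0$, $P\1\le\1$, and $RP=P^TR$.
\end{lemma}
\begin{IEEEproof}
The matrix $(G+R)^{-1}$ is symmetric and nonnegative, and $\1-P\1=(G+R)^{-1}G\1\ge0$.
\end{IEEEproof}

Thus $R^{-1}q$ and $v$ are both $2$-Lipschitz functions of $z$ in the maximum norm, whatever the grid. The difficulty of the grid is now confined to the cost of multiplying by $P$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $MR$, let $\kappa=\sigma_{\max}/\sigma_{\min}$, and define
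$$
\chi=1+\min\{\sigma_{\max}^{1/2},\,\sigma_{\min}^{-1/2}\}\le1+\kappa^{1/4}.
$$

\begin{proposition}
\label{prop:P}
The agents can compute $Pa$ and $P^Ta$ in $O(\chi\log K)$ rounds on any grid, and in $O(\sqrt D)$ rounds on a radial grid.
\end{proposition}

The proof is in Appendix~\ref{app:P}.

Fix a loss level $\nu\in[-1,1]$, and let
$$
g_0(z)=\frac{J(q(z))}{4B\|r\|_1}-\nu,\qquad W_0=\frac{2r}{\|r\|_1}+\frac{\1}{m}.
$$
Let $g_1,\ldots,g_{4m}$ be the functions
$$
\pm q_h(z)/r_h-(1-\eps),\qquad \pm v_h(z)-(1-\eps).
$$
For the four indices $i$ that belong to microgenerator $h$, set $W_i=(I+P)^T\1_h+\1/m$. The index $0$ belongs to the PCC.

We seek $z\in Z$ that makes all the $g_i$ nonpositive. Given accumulators $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^{4m+1}$, define a probability vector $\lambda(z)$ and a map $F:Z\to Z$ by
\begin{align}
\lambda_i(z)&\propto\exp\big[\big(\zeta_i+g_i(z)-\tfrac12W_i^Tz^2\big)/\beta\big],\label{eq:lambda}\\
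F(z)&=\sat\left(-\frac{\xi+\sum_i\lambda_i(z)\nabla g_i(z)}{\sum_i\lambda_i(z)W_i}\right).\label{eq:F}
\end{align}
Here $\beta=216$, and $\sat$ clips each entry to $[-2,2]$.

\noindent\hrulefill\\
\noindent\textbf{Droop offset algorithm at level $\nu$}

Set $\xi=0$ and $\zeta=0$. Repeat $N=\Theta(\eps^{-1}\log K)$ times:
\begin{itemize}
\item starting from $z=0$, perform $\Theta(\log K)$ updates $z\leftarrow F(z)$, and record the result;
\item add $\sum_i\lambda_i(z)\nabla g_i(z)$ to $\xi$, and then add $g(z)$ to $\zeta$.
\end{itemize}
Return the average $\bar z$ of the recorded points.

\noindent\hrulefill

\begin{proposition}
\label{prop:outer}
The returned point satisfies
$$
\max_ig_i(\bar z)\le\min_{z\in Z}\max_ig_i(z)+\eps/16.
$$
Each update requires $O(1)$ products by $P$ or $P^T$, and $O(\log K)$ further rounds.
\end{proposition}

The proof is in Appendix~\ref{app:outer}. The controller runs a bisection on $\nu$, described there, and finally applies $q(\bar z)$.

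\section{High accuracy algorithm for radial grids}
\label{sec:high}

On a radial grid the dependence on $1/\eps$ can be made logarithmic. The reason is that large groups of microgenerators interact through few variables.

\begin{lemma}
\label{lem:groups}
The microgenerators of a radial grid can be partitioned into $k=O(\sqrt m)$ groups, with any two members of a group within $O(\sqrt m)$ hops, so that
$$
M=\diag(M_1^\circ,\ldots,M_k^\circ)+UCU^T,
$$
where $U=\diag(U_1,\ldots,U_k)$, each $U_i$ has at most two columns, which are orthonormal, and $C$ and the $M_i^\circ$ are positive semidefinite.
\end{lemma}

The proof is in Appendix~\ref{app:high}. In this section and in that appendix, a subscript $i$ denotes the block of group $i$. Let $\tilde d,\tilde b$ be the readings at $q=0$. Let $\Lambda$ and $1/\eta$ be sufficiently large powers of $K$. For $x$ of the same size as $U^Tq$, define
\begin{multline}
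f_i(x)=\min_{|q_i|\le r_i}\Big\{\tfrac12q_i^TM_i^\circ q_i+\tilde b_i^Tq_i+\Lambda\|U_i^Tq_i-x_i\|_2\\
+\Lambda\big[\|M_i^\circ q_i+U_i(Cx)_i+\tilde d_i\|_\infty-1+\tfrac\eps2\big]_+\Big\}.
\label{eq:fi}
\end{multline}
This is a convex, $2\Lambda$-Lipschitz function of $(x_i,(Cx)_i)$, a vector with at most four entries. It involves only the readings of group $i$. For $w\in\mathbb R^k$, let $\Psi(x,w)=\frac12x^TCx+\1^Tw$.

\noindent\hrulefill\\
\noindent\textbf{Cutting plane algorithm}

Share $\tilde d_i,\tilde b_i$ within each group over the cyber layer. All agents maintain the same convex body of pairs $(x,w)$, initially a large cube of moderate side. Repeat $\Theta(k\log K)$ times, with $(\bar x,\bar w)$ the centroid of the body:
\begin{itemize}
\item if $f_i(\bar x)>\bar w_i+\eta$ for some $i$, the first such group announces through the grid an affine minorant $l$ of $f_i$ on the cube with $l(\bar x)>\bar w_i$, and everyone adds the constraint $w_i\ge l(x)$;
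\item otherwise, everyone records $(\bar x,\bar w)$ and adds the constraint $\Psi(x,w)\le\Psi(\bar x,\bar w)$.
\end{itemize}
Take the recorded point with the least $\Psi$. Each group applies the corresponding least-norm minimizer in \eqref{eq:fi}.

\noindent\hrulefill

\section{Convergence time analysis}
\label{sec:time}

\subsection{Upper bounds}

\begin{theorem}
\label{th:upper}
Under Assumption~\ref{ass:meter}, deterministic controllers achieve
\begin{itemize}
\item[(a)] $T^*=O(\chi\,\eps^{-1}\log^4K)$ on every grid;
\item[(b)] $T^*=O(\sqrt D\,\eps^{-1}\log^4K)$ on every radial grid;
\item[(c)] $T^*=O(\sqrt m\,\log(2m)\log K)$ on every radial grid.
\end{itemize}
\end{theorem}

Parts (a) and (b) are proved in Appendix~\ref{app:outer}, and part (c) in Appendix~\ref{app:high}. Note that $\sigma_{\max}\le\|Mr\|_\infty$. If the microgenerators together can move the voltages by only a bounded number of band widths, then $\chi=O(1)$ and the size of the grid enters (a) only through the logarithm.

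\subsection{Lower bounds}

By a radial \emph{topology} we mean a rooted tree together with the locations of the microgenerators.

\begin{theorem}
\label{th:lower}
Fix a radial topology of depth $D$ and an integer $\ell\ge1$. There are line impedances in $[1/n,1]$ and ratings in $[1/(40n^3),1]$ with the following property. For all integers $k\ge1$ and $p\ge2$ with $5\ell kp\le D$, all $\eps\le1/(100p)$, and all $\delta\in(0,1]$,
$$
T^*=\Omega\left(\min\left\{\ell p,\ \frac{k}{\log(n/\delta)}\right\}\right).
$$
Controllers that send no messages need $\Omega(k/\log(n/\delta))$ rounds. Controllers that read the meters only in round $0$ need more than $\ell p$ rounds. All three bounds hold even if $q(T)$ is only required to be feasible.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On a \emph{line}, that is, a path from the PCC with a microgenerator at each of its $m$ other buses, the construction uses unit impedances and the ratings
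\begin{equation}
r_j=\begin{cases}(2\ell-1)/\ell^2&\text{if }2\ell\text{ divides }j,\\ 1/\ell^2&\text{otherwise.}\end{cases}
\label{eq:ratings}
\end{equation}

In the next two corollaries, $B=2$ and $\delta=(40n^3)^{-c_0}$. The grids of Theorem~\ref{th:lower} have $\|M\|_\infty\le n^2$. They also have $\|G\|_\infty\le2n^2$, because a Schur complement does not increase the diagonal of a Laplacian. Hence $K\le40n^3$ in both corollaries, and both theorems apply.

\begin{corollary}[Square-root law]
\label{cor:depth}
Let $\eps=1/200$. For every radial topology of depth $D\ge10$, the largest value of $T^*$ over all impedances and ratings with $K\le40n^3$ is $\Omega(\sqrt D/\log n)$ and $O(\sqrt D\log^4n)$.
\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{th:upper}(b), and Theorem~\ref{th:lower} with $p=2$ and $\ell=k=\lfloor\sqrt{D/10}\rfloor$.
\end{IEEEproof}

\begin{corollary}[Both layers are needed]
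\label{cor:both}
On a line with $m\ge20$, unit impedances, and unit ratings, let $\eps=1/(20m)$. Then $T^*$ is $\Omega(\sqrt m/\log m)$ and $O(\sqrt m\log^2m)$. Without messages, $\Omega(m/\log m)$ rounds are needed. With a single initial measurement, $\Omega(m)$ rounds are needed.
\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{th:upper}(c). In Theorem~\ref{th:lower} take $\ell=1$ and, in turn, $k=p=\lfloor\sqrt{m/5}\rfloor$, $(k,p)=(\lfloor m/10\rfloor,2)$, and $(k,p)=(1,\lfloor m/5\rfloor)$.
\end{IEEEproof}

\begin{corollary}[Sharpness of Theorem~\ref{th:upper}(a)]
Consider the line with unit impedances and ratings \eqref{eq:ratings}, where $\ell\le m/10$, and let $\eps\le1/200$. Then $T^*=\Omega(\chi/\log(n/\delta))$. If $\ell=\lfloor\sqrt m\rfloor$, then $\chi=\Theta(\kappa^{1/4})$. If $m\ge(\ell/\eps)^2$, then $T^*=\Omega(\chi\eps^{-1}/\log(n/\delta))$.
\end{corollary}
\begin{IEEEproof}
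Here $M_{ij}=\min\{i,j\}$ and $R\succeq\ell^{-2}I$. Therefore
$$
\frac{m^2}{3\ell^2}\le\frac{\1^TM\1}{m\ell^2}\le\sigma_{\max}\le m\|r\|_1\le\frac{2m^2}{\ell^2}
$$
and $2\ell^2=G_{11}/r_1\le\sigma_{\min}^{-1}\le4\ell^2$. So $\kappa=\Theta(m^2)$ and $\chi=\Theta(\min\{\ell,m/\ell\})$. Apply Theorem~\ref{th:lower} with $p=2$ and $k=\lfloor m/(10\ell)\rfloor$. For the last claim take $p=\lfloor1/(100\eps)\rfloor$ and $k=\ell p$.
\end{IEEEproof}

\begin{remark}
\label{rem:tau}
Suppose that $\tau\le D/10$ exchanges are allowed per actuation, as in \cite{Ortmann}. Then Corollary~\ref{cor:depth} holds with $\sqrt{D/\tau}$ in place of $\sqrt D$. For the upper bound, take $\ell=\lceil\sqrt{D\tau}\rceil$ in Appendix~\ref{app:P}. For the lower bound, Lemma~\ref{lem:speed} holds with $j\mp\tau t$ in place of $j\mp t$, so $\ell p$ becomes $\ell p/\tau$ in Theorem~\ref{th:lower}. Take $p=2$, $k=\lfloor\sqrt{D/(10\tau)}\rfloor$, and $\ell=\tau k$.
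\end{remark}

\begin{remark}
The ratings enter the proof of Theorem~\ref{th:lower} before round $T$ only through the count \eqref{eq:count}. The theorem therefore also covers controllers that exceed the ratings during the transient, as dual ascent may, provided that their injections stay below $(n/\delta)^{O(1)}$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

Feedback was introduced in the ORPF problem to avoid monitoring the loads. We have shown that it also shortens the computation. Together with neighbor communication, it reduces the number of rounds on a radial grid to the square root of the depth, and in the worst case no controller does better by more than logarithmic factors. Remark~\ref{rem:tau} turns this into a specification for the cyber layer: making it $\tau$ times faster saves a factor $\sqrt\tau$ in actuation steps.

The results concern the linearized model with known parameters and constant loads. Model errors are covered only if they are smaller than $\delta$. Our algorithms respect the ratings at all times, but the voltage limits are guaranteed only at the end. Their constants are large, and the second one relies on centroid computations, which the model does not charge for. The grids on which the lower bound is large have large $\sigma_{\max}$, as Theorem~\ref{th:upper}(a) shows they must. It remains open whether $\sqrt D$ times a power of $\log K$ rounds suffice on every radial grid. Theorem~\ref{th:upper}(c) gives this when $m=O(D)$.

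\appendices

\section{Proof of Proposition~\ref{prop:P}}
\label{app:P}

Since $P^T=RPR^{-1}$, it is enough to consider $P$.

\emph{Arbitrary grids.} Let $A$ be whichever of $MR$ and $R^{-1}G$ has the smaller spectral radius, and let $L$ be the maximum of that radius and $1$. Then $\sqrt L\le\chi$, and it suffices to apply $(I+A)^{-1}$. The matrix $E=I-2A/L$ is self-adjoint for the inner product $a^TRa'$, with spectrum in $[-1,1]$. The associated norm differs from the maximum norm by moderate factors.

The generating function of the Chebyshev polynomials $\mathsf T_j$ gives
$$
(I+A)^{-1}=\frac{I+2\sum_{j\ge1}\varrho^j\,\mathsf T_j(E)}{\sqrt{1+L}},\quad
\varrho=\frac{\sqrt{1+L}-1}{\sqrt{1+L}+1}.
$$
Truncation after $O(\sqrt L\log K)$ terms leaves an error below any prescribed power of $1/K$. By Lemma~\ref{lem:prim}, each step of the recurrence $\mathsf T_{j+1}=2E\mathsf T_j-\mathsf T_{j-1}$ takes $O(1)$ rounds. An error made in one step is multiplied, $j$ steps later, by the Chebyshev polynomial of the second kind of degree $j$ in $E$, whose norm is at most $j+1$. The total amplification of the errors is therefore moderate.

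\emph{Radial grids.} Now let $A=G+R$. It suffices to compute $\phi=A^{-1}a$. For an agent $s$, let $\Gamma^s$ be the inverse of the block of $A$ on $\cD_s$. Put $\gamma^s=-\Gamma^sA_{\cD_s,s}$ for $s\ne0$, and put $\gamma^0=0$ and $\phi_0=0$. Since $s$ separates $\cD_s$ from the other agents,
\begin{equation}
\phi_{\cD_s}=\gamma^s\phi_s+\Gamma^sa_{\cD_s}.
\label{eq:sub}
\end{equation}
The entries of $\Gamma^s$ lie in $[0,K]$, because $A\succeq R$. Also $0\le\gamma^s\le\1$, because $\1-\gamma^s=\Gamma^s(A\1)_{\cD_s}\ge0$ for $s\ne0$.

Let $\ell=\lceil\sqrt D\rceil$, and mark the agents whose depth is a multiple of $\ell$. For marked $s$, let $\cB_s$ consist of the members of $\cD_s$ whose depth exceeds that of $s$ by at most $\ell$. The sets $\cB_s$ partition the microgenerators. Moreover, $\cD_s$ is the disjoint union of $\cB_s$ and the sets $\cD_{s'}$ with $s'\in\cB_s$ marked.

For $h\in\cB_s$, column $h$ of $\Gamma^s$ solves the homogeneous equations on each such $\cD_{s'}$. Hence $\Gamma^s_{h'h}=\gamma^{s'}_{h'}\Gamma^s_{s'h}$ for $h'\in\cD_{s'}$. By symmetry,
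\begin{equation}
(\Gamma^sa_{\cD_s})_h=\sum_{h'\in\cB_s}\Gamma^s_{hh'}(a_{h'}+\mu_{h'}),\qquad h\in\cB_s,
\label{eq:local}
\end{equation}
where $\mu_{h'}=(\gamma^{h'})^Ta_{\cD_{h'}}$ if $h'$ is marked, and $\mu_{h'}=0$ otherwise.

The computation has three phases. First, the $\mu_{h'}$ are obtained by Lemma~\ref{lem:prim}, one marked depth at a time. Second, \eqref{eq:local} is evaluated in all the sets $\cB_s$ in parallel, using $2\ell$ exchanges. Third, proceeding downward one marked depth at a time, each $s$ delivers $\phi_s$ to $\cB_s$, whose members apply \eqref{eq:sub}. The total is $O(\ell+D/\ell)$ rounds. Since $0\le\gamma^s\le\1$, errors accumulate only additively from one depth to the next.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:outer} and of Theorem~\ref{th:upper}(a), (b)}
\label{app:outer}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:outer}]
The functions $g_i$ are convex. For $z,z'\in Z$ we have
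\begin{equation}
\begin{gathered}
W_i\ge\1/m,\qquad\|W_i\|_1\le3,\qquad|\nabla g_i(z)|\le W_i,\\
|\nabla g_i(z)-\nabla g_i(z')|\le\tfrac14\|z-z'\|_\infty W_i.
\end{gathered}
\label{eq:W}
\end{equation}
For $i\ge1$ this follows from \eqref{eq:droop} and Lemma~\ref{lem:P}. For $i=0$, use
$$
\nabla g_0(z)=\frac{R(I-P)\,(P(z-d)+b)}{4B\|r\|_1},
$$
together with $\|I-P\|_\infty\le2$ and $\|P(z-d)+b\|_\infty\le4B$.

\emph{Step 1: $F$ is a contraction.} Move $z$ along a segment in $Z$ with $\|\dot z\|_\infty\le1$. By \eqref{eq:W}, each exponent in \eqref{eq:lambda} changes at rate at most $(3+6)/\beta$. Hence $|\dot\lambda_i|\le(18/\beta)\lambda_i=\lambda_i/12$.

Let $a$ and $\omega$ be the numerator and the denominator in \eqref{eq:F}. Then $|\dot\omega|\le\omega/12$ and $|\dot a|\le(\frac1{12}+\frac14)\omega$. Wherever $|a_h/\omega_h|\le2$, this ratio changes at rate at most $\frac1{12}+\frac14+\frac2{12}=\frac12$. Elsewhere it is clipped. So $F$ is a $\frac12$-contraction in the maximum norm, for all $\xi$ and $\zeta$.

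\emph{Step 2: the fixed point is a minimizer.} Let $\mathcal W$ be the product of $Z$ and the probability simplex. For $w=(z,\lambda)\in\mathcal W$, define
\begin{align*}
\rho(w)&=\tfrac12\textstyle\sum_i\lambda_iW_i^Tz^2+\beta\sum_i\lambda_i\log\lambda_i,\\
V(w)&=\textstyle\big(\sum_i\lambda_i\nabla g_i(z),\ -g(z)\big).
\end{align*}
The function $\rho$ is the regularizer of \cite{Sherman}. Its values lie in an interval of length $\Delta=6+\beta\log(4m+1)$. It is convex, since its second derivative in a direction $(\dot z,\dot\lambda)$ is
\begin{multline*}
\sum_{i,h}W_{ih}(\lambda_i\dot z_h^2+2\dot\lambda_iz_h\dot z_h)+\beta\sum_i\frac{\dot\lambda_i^2}{\lambda_i}\\
\ge\sum_i(\beta-W_i^Tz^2)\frac{\dot\lambda_i^2}{\lambda_i}\ge0.
\end{multline*}

Let $\Theta_{t-1}=(\xi,-\zeta)$ be the values actually stored before repetition $t$. Let $z_t$ be the exact fixed point of the corresponding map $F$, and let $w_t=(z_t,\lambda(z_t))$. Equations \eqref{eq:lambda} and \eqref{eq:F} say that $w_t$ minimizes
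$$
w\mapsto\langle\Theta_{t-1}+V(w_t),w\rangle+\rho(w)
$$
in each of the two blocks of variables separately. This function is convex, and it is differentiable at $w_t$. Hence $w_t$ minimizes it over $\mathcal W$.

\emph{Step 3: implementation.} The exponents in \eqref{eq:lambda} are moderate. They are obtained from $O(1)$ products by $P$ and $O(1)$ global sums. The agents locate the largest exponent within $1$ by bisection. Each of the $O(\log K)$ tests counts the exponents above a threshold, and a count is recovered exactly by rounding a global sum. After this estimate is subtracted from the exponents, the normalizing sum is moderate and bounded away from zero, so one more global sum gives $\lambda(z)$.

The two sums in \eqref{eq:F} require $O(1)$ products by $P$ or $P^T$ and the delivery of $\lambda_0$. The denominator is at least $\1/m$. Thus the agents compute $F(z)$ at the stated cost. By Step 1, they also compute $z_t$ and $V(w_t)$. In particular, we may assume that
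$$
\Theta_t=\Theta_{t-1}+V(w_t)+E_t,\qquad\max_{w\in\mathcal W}|\langle E_t,w\rangle|\le\eta,
$$
with $\eta=\eps/128$, and that each recorded point is within $\eta$ of $z_t$.

\emph{Step 4: averaging.} This is the ``be the leader'' argument \cite{KV}. Let $\Phi(\Theta)=\min_{w\in\mathcal W}\{\langle\Theta,w\rangle+\rho(w)\}$. By Step 2,
$$
\Phi(\Theta_t)\ge\Phi(\Theta_{t-1})+\langle V(w_t),w_t\rangle-\eta.
$$
Sum over $t$, and use $\Phi(\Theta_N)-\Phi(0)\le\langle\Theta_N,w\rangle+\Delta$. For every $w=(z,\lambda)\in\mathcal W$ we get
$$
\frac1N\sum_{t=1}^N\langle V(w_t),w_t-w\rangle\le\frac\Delta N+2\eta.
$$
By convexity of the $g_i$, the summand is at least $\lambda^Tg(z_t)-\lambda(z_t)^Tg(z)$. Take for $\lambda$ each vertex of the simplex and apply Jensen's inequality. Since the $g_i$ are $3$-Lipschitz,
$$
\max_ig_i(\bar z)\le\max_ig_i(z)+\Delta/N+5\eta.
$$
Choosing $N\ge64\Delta/\eps$ proves the claim.
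\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}(a), (b)]
Let $\nu^*=J_\eps/(4B\|r\|_1)$, which lies in $[-\frac12,\frac12]$ by \eqref{eq:range}. After a run at level $\nu$, the agents evaluate all the $g_i(\bar z)$ within $\eps/32$. They accept $\nu$ if no value exceeds $3\eps/32$, which they decide by a count. By Proposition~\ref{prop:outer}, every $\nu\ge\nu^*$ is accepted. Every accepted run has $\max_ig_i(\bar z)\le\eps/8$.

Bisection on $[-1,1]$ thus finds an accepted level $\nu\le\nu^*+\eps/16$ in $O(\log K)$ runs. The corresponding $q(\bar z)$ satisfies all limits with relative margin $7\eps/8$, and its cost is at most $J_\eps+\frac34\eps B\|r\|_1$. Its computed value is therefore an $\eps$-solution.

In total there are $O(\eps^{-1}\log^3K)$ updates. By Propositions~\ref{prop:P} and \ref{prop:outer}, each takes $O(\chi\log K)$ rounds, or $O(\sqrt D+\log K)$ rounds on a radial grid.
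\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:groups} and of Theorem~\ref{th:upper}(c)}
\label{app:high}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:groups}]
Let $\ell=\lceil\sqrt m\rceil$. Some residue class modulo $\ell$ contains the depths of at most $m/\ell$ microgenerators. Let $S_0$ consist of these and the PCC. Let $S$ be the closure of $S_0$ under lowest common ancestors, so that $|S|\le2|S_0|$.

Each component of the tree with $S$ removed is adjacent to one bus of $S$ above it and to at most one below it. Assign the component to the lower bus if there is one, and to the upper bus otherwise. The \emph{cell} of $s\in S$ consists of $s$ and the components assigned to it. It is a subtree, with a top bus $t$. The groups are the nonempty sets of microgenerators of the cells.

The path from a bus of the cell to $t$ meets $S_0$ at most once, so it contains fewer than $2\ell$ microgenerators. Hence the whole group is within $2\ell$ hops of the nearest agent at or above $t$.

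Let $h$ be in the cell and $h'$ outside it. Either $h'$ is below $s$, in which case $M_{hh'}$ does not depend on $h'$, or $h'$ is not below $t$, in which case $M_{hh'}$ does not depend on $h$. So the columns of all the blocks $M_{ij}$ with $j\ne i$ span a space of dimension at most two. Let $U_i$ be an orthonormal basis of this space. By symmetry, $M_{ij}=U_iC_{ij}U_j^T$ for suitable matrices $C_{ij}$, $i\ne j$. Set
$$
C_{ii}=(U_i^TM_{ii}^{-1}U_i)^{-1},\qquad M_i^\circ=M_{ii}-U_iC_{ii}U_i^T.
$$
The minimum of $q_i^TM_{ii}q_i$ subject to $U_i^Tq_i=x_i$ is $x_i^TC_{ii}x_i$. This gives $M_i^\circ\succeq0$, and also $x^TCx=\min\{q^TMq:U^Tq=x\}\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}(c)]
The spectral norms of $C$ and $M_i^\circ$ are at most that of $M$, so they are moderate. Let $f(x)=\frac12x^TCx+\sum_if_i(x)$. Let $q^\eps$ attain $J_\eps$, and put $x^*=U^Tq^\eps$. Since $\delta\le\eps/2$, the choice $q^\eps$ incurs no penalty in \eqref{eq:fi}. Thus $f(x^*)\le J_\eps+\delta\|r\|_1$.

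\emph{Step 1: progress.} The initial cube can be chosen to contain a ball of radius $K^{-O(1)}$, centered at the point with $x=x^*$ and $w_i=f_i(x^*)+\eta$, on which
$$
w_i\ge f_i(x)\ \text{ for all }i,\qquad\Psi(x,w)\le f(x^*)+2k\eta.
$$
Each iteration multiplies the volume of the body by at most $1-1/e$. For cuts of the second type, this holds because $\Psi$ is convex with nonzero gradient. The dimension is at most $3k$, so after $O(k\log K)$ iterations some point of the ball has been removed. (If the volume vanishes earlier, the loop stops and the same conclusion holds.)

Cuts of the first type remove no point of the ball. Hence some recorded point has $\Psi\le f(x^*)+2k\eta$. Every recorded point satisfies $f(\bar x)\le\Psi(\bar x,\bar w)+k\eta$. For small enough $\eta$ and $\delta$, the selected point therefore satisfies
\begin{equation}
f(\bar x)\le J_\eps+\delta\|r\|_1+3k\eta\le J_\eps+\tfrac12\eps B\|r\|_1.
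\label{eq:good}
\end{equation}

\emph{Step 2: the output.} Let $q$ collect the minimizers in \eqref{eq:fi} at $\bar x$, so that $|q|\le r$. The terms of $f(\bar x)$ other than the penalties sum to at least $-(B+1)\|r\|_1$. By \eqref{eq:range} and \eqref{eq:good}, both $\|U^Tq-\bar x\|_2$ and every bracket in \eqref{eq:fi} are at most $4B\|r\|_1/\Lambda$.

Now replace $\bar x,\tilde d,\tilde b$ by $U^Tq,d,b$. The vectors inside the maximum norms become the blocks of $Mq+d$, and the unpenalized terms sum to $J(q)$. These quantities change by at most a moderate multiple of $1/\Lambda+\delta$, with a factor independent of $\Lambda$. So $q$ is an $\eps$-solution when $\Lambda$ and $c_0$ are large enough.

\emph{Step 3: rounds.} Sharing the readings takes $O(\sqrt m)$ rounds. In each iteration, the first violating group, if any, is found by bisection on its index, using $O(\log(2m))$ counts.

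That group takes a supporting affine function of $f_i$ at $\bar x$ and lowers it by $\eta/2$. It rounds the coefficients, of which there are at most five, to multiples of a negative power of $K$, changing the function by at most $\eta/2$ on the cube. The result $l$ satisfies $l\le f_i$ on the cube and $l(\bar x)\ge f_i(\bar x)-\eta>\bar w_i$. One member transmits the coefficients by Lemma~\ref{lem:prim}. All agents recover them exactly by rounding, so they keep the same body. The total is $O(\sqrt m+k\log K\log(2m))$ rounds.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

We construct $3^k$ loads and show that, if $T\le\ell p$, two scalar signals must contain $\Omega(k)$ bits about which load is present. Put $\eps_0=1/(100p)$.

\subsection{The grid}

Choose a microgenerator of depth $D$, and call its path to the PCC the \emph{spine}. Number the microgenerators on the spine $1,\ldots,D$. Give the spine lines impedances that are positive multiples of $1/n$ and that sum to $1$ between consecutive agents. Give all other lines impedance $1$. Every entry of $M$ is then a multiple of $1/n$ in $[0,n]$.

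The spine microgenerators have the ratings \eqref{eq:ratings}, and all others have rating $1/(40n^3)$. For an injection $q$, let
$$
\phi_j=\sum_{i=1}^D\min\{i,j\}\,q_i
$$
be the contribution of the spine to $(Mq)_j$. Then $\phi_0=0$, $\phi_{D+1}=\phi_D$, and
\begin{equation}
q_j=2\phi_j-\phi_{j-1}-\phi_{j+1},\qquad1\le j\le D.
\label{eq:second}
\end{equation}
If $|q|\le r$, the other microgenerators contribute at most $1/(40n)\le\eps_0/2$, because $5p\le n$.

\subsection{Finite speed of propagation}

Let $\hat q$ be obtained from $q$ by rounding each entry toward zero to a multiple of $\delta/n^2$. Then $\|M(q-\hat q)\|_\infty\le\delta$. We may therefore let the meters report $M\hat q+d$ and $M\hat q+b$. The \emph{signature} of a run is the sequence
$$
\big(\1^T\hat q(t),\ (M\hat q(t))_D\big),\qquad t=0,\ldots,T-1.
$$
Both entries are multiples of $\delta/n^3$ in $[-n^2,n^2]$. The number of possible signatures is thus at most
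\begin{equation}
(3n^5/\delta)^{2T}.
\label{eq:count}
\end{equation}

Define the \emph{position} of an agent as one plus the number of spine microgenerators strictly above it. Spine microgenerator $j$ has position $j$, and $\cD_j$ is the set of agents with position greater than $j$. The positions of two neighbors differ by at most one.

\begin{lemma}
\label{lem:speed}
Consider two runs of a deterministic controller that have the same signature, and let $t\le T$. If their loads agree at all positions $\le j$, then their injections $q(t)$ agree at all positions $\le j-t$. If their loads agree at all positions $\ge j$, then their injections $q(t)$ agree at all positions $\ge j+t$.
\end{lemma}
\begin{IEEEproof}
Let $1\le i\le D$. For $h\notin\cD_i$ and $h'\in\cD_i$ we have $M_{hh'}=M_{hi}=M_{hD}$. Hence
\begin{align*}
(M\hat q)_h&=M_{hi}\1^T\hat q+\sum_{h'\notin\cD_i}(M_{hh'}-M_{hi})\hat q_{h'},&&h\notin\cD_i,\\
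(M\hat q)_h&=(M\hat q)_D+\sum_{h'\in\cD_i}(M_{hh'}-M_{Dh'})\hat q_{h'},&&h\in\cD_i.
\end{align*}
So, given the signature, the readings on either side of a cut are determined by the injections and the loads on that side.

We prove the first claim by induction on $t$. The injection $q(0)$ does not depend on the load. The injection $q_h(t)$ depends only on readings taken at times $t'<t$ within $t-t'$ hops of $h$. If $h$ has position $\le j-t$, these readings are taken at positions $\le j-t'$. At all those positions the loads agree, and $q(t')$ agrees by induction. Hence the readings agree, and so does $q_h(t)$. The second claim is proved in the same way.
\end{IEEEproof}

If no messages are sent, the same proof gives agreement at all positions $\le j$, respectively $\ge j$, for every $t\le T$.

\subsection{The loads}

Call the spine agent $2\ell a$ \emph{junction} $a$. \emph{Arc} $a$ runs from junction $a$ to junction $a+1$, and its midpoint is $2\ell a+\ell$. For $i=1,\ldots,k$, let $c_i=i(2p+1)-p$. \emph{Block} $i$ consists of the junctions $c_i-p,\ldots,c_i+p$ and the $2p$ arcs between them. The blocks are disjoint, and they fit on the spine because $2\ell k(2p+1)\le5\ell kp\le D$.

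Each block has a state $(\alpha_i^-,\alpha_i^+)\in\{(0,0),(1,0),(0,1)\}$. Let $b=d$, where $d$ equals
\begin{align*}
-\tfrac32(-1)^a(1-\eps_0)&\quad\text{at the midpoint of each arc $a$ of a block},\\
\tfrac98(-1)^a\alpha_i^-&\quad\text{at junction }a=c_i-p,\\
-\tfrac98(-1)^a\alpha_i^+&\quad\text{at junction }a=c_i+p,
\end{align*}
and $d$ vanishes elsewhere. This defines $3^k$ loads. For an injection $q$, let $o_i(q)=1$ if
\begin{equation}
(-1)^{c_i}\sum_{|j|<2\ell}(2\ell-|j|)\,q_{2\ell c_i+j}>0,
\label{eq:o}
\end{equation}
and let $o_i(q)=0$ otherwise. This bit depends only on injections near the center of the block.

\begin{lemma}
\label{lem:loads}
Each of these loads is $\eps_0$-feasible. If $q$ is feasible, then $\alpha_i^+=1$ implies $o_i(q)=1$, and $\alpha_i^-=1$ implies $o_i(q)=0$.
\end{lemma}
\begin{IEEEproof}
Let $\psi$ be affine on each arc, with $\psi_0=0$ and $\psi_{2\ell a}=(-1)^a(2\alpha_i^+-1)/4$ at each junction $a$ of block $i$. For $0\le a<k(2p+1)$ and $0\le j\le2\ell$, set
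$$
\phi_{2\ell a+j}=\psi_{2\ell a+j}+(-1)^a(1-\eps_0)\frac{j(2\ell-j)}{2\ell^2}.
$$
Keep $\phi$ constant after the last block. Define $q$ by \eqref{eq:second} on the spine, and let it vanish elsewhere.

Inside these arcs, $|q_j|=(1-\eps_0)r_j$. At a junction $j$, each adjacent slope of $\psi$ is at most $1/(4\ell)\le r_j/4$ in magnitude. The contributions of the two adjacent parabolas cancel, except at the last junction, where one parabola contributes at most $r_j/2$. Hence $|q|\le(1-\eps_0)r$.

We have $|\phi|\le3/4$, and the entries of $Mq$ off the spine are convex combinations of values of $\phi$. So $|v_h|\le3/4$ wherever $d_h=0$. At the midpoint of an arc of a block, $\psi$ vanishes and $|v_h|=1-\eps_0$. At a junction with $d_h\ne0$, we have $|v_h|=7/8$. This proves the first claim.

Now let $q$ be any feasible injection, with spine contribution $\phi$, and put $w_a=(-1)^a\phi_{2\ell a}$. Let $h$ be the midpoint of an arc $a$ of block $i$. The voltage limit at $h$ gives
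$$
(-1)^a\phi_h\ge\tfrac32(1-\eps_0)-1-\tfrac12\eps_0=\tfrac12-2\eps_0.
$$
Equation \eqref{eq:second} and the ratings give
$$
|2\phi_h-\phi_{h-\ell}-\phi_{h+\ell}|=\Big|\sum_{|j|<\ell}(\ell-|j|)\,q_{h+j}\Big|\le1.
$$
Together these yield $w_a-w_{a+1}\ge-4\eps_0$.

If $\alpha_i^+=1$, the voltage limit at junction $c_i+p$ gives $w_{c_i+p}\ge\frac18-\frac12\eps_0$. Then throughout the block
$$
w_a\ge\tfrac18-\tfrac12\eps_0-8p\eps_0>0.
$$
If $\alpha_i^-=1$, then $w_{c_i-p}\le-\frac18+\frac12\eps_0$, and in the same way $w_a<0$ throughout the block. By \eqref{eq:second}, the left side of \eqref{eq:o} equals $w_{c_i-1}+2w_{c_i}+w_{c_i+1}$, which proves the second claim.
\end{IEEEproof}

\subsection{Counting}

Consider a controller that makes $q(T)$ feasible with probability at least $2/3$ for each of these loads. Write $o_i=o_i(q(T))$. The injections in \eqref{eq:o} are at positions within $2\ell-1$ of the center of block $i$, while the two ends of the block are $2\ell p$ positions from the center. Since $p\ge2$,
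\begin{equation}
2\ell-1+T<2\ell p\qquad\text{whenever }T\le\ell p.
\label{eq:far}
\end{equation}

Suppose first that the meters are read only in round $0$, and that $T\le\ell p$. By \eqref{eq:far}, for each value of the random bits, $o_1$ is the same for all the loads. By Lemma~\ref{lem:loads}, the controller cannot succeed both on a load with $\alpha_1^-=1$ and on a load with $\alpha_1^+=1$. One of the two has success probability at most $1/2$, a contradiction. This proves the claim about such controllers. It also shows that $T\ge1$ for every controller.

Now take a general controller with $T\le\ell p$. By averaging, we can fix the random bits so that it succeeds on at least $\frac23\cdot3^k$ loads. Let $\mathcal A$ be the set of those among them that produce one given signature. By Lemma~\ref{lem:speed} and \eqref{eq:far}, the following hold within $\mathcal A$.
\begin{itemize}
\item[(i)] The bit $o_i$ is determined by $\alpha_i^-$ and the states of the blocks before $i$.
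\item[(ii)] The bit $o_i$ is determined by $\alpha_i^+$ and the states of the blocks after $i$.
\end{itemize}

We encode the members of $\mathcal A$ in two ways. In the forward code, for $i=1,\ldots,k$, we write $\alpha_i^-$, and then we write $\alpha_i^+$ only if $o_i=1$. By (i), a decoder knows $o_i$ after reading $\alpha_i^-$. By Lemma~\ref{lem:loads}, an omitted $\alpha_i^+$ is zero. So this is a prefix code, with lengths $k+\sum_io_i$.

In the backward code, for $i=k,\ldots,1$, we write $\alpha_i^+$, and then we write $\alpha_i^-$ only if $o_i=0$. By (ii) and Lemma~\ref{lem:loads}, this is also a prefix code, with lengths $2k-\sum_io_i$.

Every member of $\mathcal A$ has length at most $3k/2$ in one of the two codes. A prefix code has at most $2^{3k/2}$ such words, so $|\mathcal A|\le2\cdot2^{3k/2}$. Combining this with \eqref{eq:count},
$$
\left(\frac{3n^5}{\delta}\right)^{2T}\ge\frac{\frac23\cdot3^k}{2\cdot2^{3k/2}}=\frac13\left(\frac98\right)^{k/2}.
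$$
Since $T\ge1$, we conclude that $T=\Omega(k/\log(n/\delta))$ unless $T>\ell p$.

Finally, if no messages are sent, (i) and (ii) hold for every $T$, by the observation after Lemma~\ref{lem:speed}. The same count then gives $T=\Omega(k/\log(n/\delta))$ with no restriction on $T$.\hfill$\blacksquare$

\end{document}
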